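\documentclass{article}
\usepackage[total={5.95in, 7.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}[Lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}

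\begin{document}

\title{Threshold and Slope of Quadratically Regularized Linear Programs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding a sufficiently small multiple of the squared norm to a linear program over a polytope selects its minimum-norm solution exactly. Gonz\'alez-Sanz and Nutz determined the threshold at which this happens and bounded the slope of the suboptimality just before the threshold. We give a short, self-contained proof of their theorem. One convexity argument shows that the solution curve is piecewise affine and gives two identities for its final velocity, from which all assertions of the theorem can be read off. The proof also shows that their first slope bound is always an equality. As an application, we find a closed form for a slope in optimal transport that they had computed numerically.
\end{abstract}

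\section{Introduction}

Equip $\R^d$ with an inner product $\langle\cdot,\cdot\rangle$ and the corresponding norm $\|\cdot\|$. A nonempty polytope $\cP\subset\R^d$ and a cost vector $\bc\in\R^d$ define the linear program
\begin{equation}\tag{LP}\label{LP}
  \text{minimize}~~\langle\bc,\x\rangle\qquad\text{subject to}~~\x\in\cP
\end{equation}
and, for each $\eta>0$, the regularized program
\begin{equation}\tag{QLP}\label{QLP}
  \text{minimize}~~\langle\bc,\x\rangle+\frac{\|\x\|^2}{\eta}\qquad\text{subject to}~~\x\in\cP.
\end{equation}
As $\eta$ grows, the solution $\x^\eta$ of \eqref{QLP} follows a polygonal curve. At a finite value $\eta^*$, the curve comes to rest at the minimum-norm solution $\x^*$ of \eqref{LP}; this goes back to \cite{MM79,M84}. Gonz\'alez-Sanz and Nutz \cite[Theorem~2.5]{GN} made the picture quantitative. They expressed $\eta^*$ as a maximum over the suboptimal vertices, showed that the last segment of the curve solves an auxiliary linear program, and bounded the slope of the suboptimality $\cE(\eta)=\langle\bc,\x^\eta-\x^*\rangle$ on that segment. The purpose of this note is to prove their theorem more simply.

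The proof in \cite{GN} treats the curve, the threshold and the slope by separate arguments. The curve is analyzed through relative interiors of faces and projections onto their affine hulls. The threshold formula is shown to be positive, necessary and sufficient, the last by splitting a convex combination into optimal and suboptimal vertices. After a further step locating the last segment, the slope is bounded by combining these results with a decay estimate for $\cE$ \cite[Lemma~2.2]{GN}, drawing on ideas of \cite{W18}.

We begin with the last segment instead. Write it as $\x^\eta=\x^*+(\eta^*-\eta)\bu$ and let $\bc^*=\x^*+\eta^*\bc/2$ be the auxiliary cost. The argument that makes the curve piecewise affine (Lemma~\ref{le:cover}) also gives
\[
  \langle\bc^*,\bu\rangle=0\qquad\text{and}\qquad\langle\bc,\bu\rangle=2\|\bu\|^2.
\]
The second identity is the slope bound, with equality, so that no decay estimate is needed. The first says that the last segment is optimal for $\bc^*$. Thus the segment itself shows that the easy inequality in the threshold formula is attained, and the sufficiency argument is not needed either. Our only prerequisites are the first-order optimality condition and the fact that a polytope is the convex hull of finitely many vertices.

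The individual ingredients have precedents. Covering the graph of a solution map by finitely many convex polyhedra, as in Lemma~\ref{le:cover}, is the idea behind Robinson's polyhedral multifunctions \cite{R81}; for other proofs that the curve is piecewise affine, see \cite[Lemma~3.3]{GNR} and \cite[Section~5.3]{GMP}. The relation $\langle\bc^*,\bu\rangle=0$ is obtained from a relative-interior argument in Step~4 of the proof in \cite{GN}, and the easy inequality for $\eta^*$, with its equality case, is in Step~3 there. The second identity and Corollary~\ref{co:slope} below reflect the classical description of the directional derivative of a projection as a projection onto a cone \cite{H77}; compare \cite[Lemma~1]{GMP} for a curve starting inside the polytope. The threshold can also be described by a Lagrange multiplier \cite{MM79,FT07} or by shifted normal cones \cite{FKPS}, and \cite[Lemmas~2.2 and~2.4]{F26} gives a short derivation for $0/1$ polytopes with a unique optimal vertex and a suitably centered penalty. None of these results is used in our proof.

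We state the theorem in Section~\ref{se:main} and evaluate the slope for a transport problem in Section~\ref{se:OT}. Section~\ref{se:proofs} contains the proofs.

\section{Main Results}\label{se:main}

Let $\ext(\cP)$ be the finite set of vertices of $\cP$. For $\ba\in\R^d$, put
\[
  \cM(\cP,\ba)=\argmin_{\x\in\cP}\,\langle\ba,\x\rangle,
  \qquad\text{and let}\qquad \cM=\cM(\cP,\bc),\qquad \x^*=\argmin_{\x\in\cM}\|\x\|.
\]
For $\eta\geq0$, let $\x^\eta$ be the unique minimizer over $\cP$ of the strictly convex function $\eta\langle\bc,\x\rangle+\|\x\|^2$. This is the solution of \eqref{QLP} if $\eta>0$, and $\x^0$ is the point of $\cP$ nearest to the origin. As in \cite{GN}, we assume that $\x^0\notin\cM$; otherwise the curve $\eta\mapsto\x^\eta$ is constant.

We record two elementary facts. A convex combination of vertices minimizes a linear function if and only if every vertex with positive weight does, so that
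\begin{equation}\label{eq:vertices}
  \cM(\cP,\ba)=\conv\big(\ext(\cP)\cap\cM(\cP,\ba)\big).
\end{equation}
The second fact is the first-order condition
\begin{equation}\label{eq:FOC}
  \x=\x^\eta\quad\Longleftrightarrow\quad\x\in\cM(\cP,\x+\eta\bc/2).
\end{equation}
Indeed, for $\x,\y\in\cP$, moving from $\x$ to $\x+t(\y-\x)$ changes $\eta\langle\bc,\cdot\rangle+\|\cdot\|^2$ by $2t\langle\x+\eta\bc/2,\y-\x\rangle+t^2\|\y-\x\|^2$, which is nonnegative for all $t\in[0,1]$ exactly when the inner product is nonnegative. In view of \eqref{eq:FOC}, we set
\[
  \bc^\eta:=\x^\eta+\eta\bc/2.
\]

\begin{Lemma}\label{le:cover}
The half-line $[0,\infty)$ is the union of finitely many closed intervals $I$ such that $\eta\mapsto\x^\eta$ is affine on $I$ and
\begin{equation}\label{eq:orth}
  \langle\bc^s,\x^t-\x^s\rangle=0\qquad\text{for all }s,t\in I.
\end{equation}
Moreover, $\x^\eta=\x^*$ for all sufficiently large $\eta$.
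\end{Lemma}

In particular, the curve is continuous and piecewise affine, and there is a smallest number $\eta^*$ such that $\x^\eta=\x^*$ for all $\eta\geq\eta^*$. It is positive because $\x^0\notin\cM$. Let
\[
  0=\eta_0<\eta_1<\dots<\eta_n=\eta^*
\]
be the breakpoints, or any other subdivision such that the curve is affine on each $[\eta_i,\eta_{i+1}]$. The following is \cite[Theorem~2.5]{GN}, except that the equality in \eqref{eq:slope} is stated there as an inequality.

\begin{Theorem}\label{th:main}
Let $\bc^*:=\bc^{\eta^*}=\x^*+\eta^*\bc/2$.
\begin{enumerate}[label=(\alph*)]
\item We have $\x^\eta=\x^*$ if and only if $\eta\geq\eta^*$, and
\begin{equation}\label{eq:threshold}
  \eta^*=2\max_{\x\in\ext(\cP)\setminus\cM}\frac{\langle\x^*,\x^*-\x\rangle}{\langle\bc,\x-\x^*\rangle}.
\end{equation}
A vertex $\x\notin\cM$ attains the maximum if and only if $\x\in\cM(\cP,\bc^*)$. Furthermore, $\x^\eta\in\cM(\cP,\bc^*)$ for all $\eta\in[\eta_{n-1},\eta^*]$, and
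\begin{equation}\label{eq:ratio}
  \eta^*=2\,\frac{\langle\x^*,\x^*-\x^\eta\rangle}{\langle\bc,\x^\eta-\x^*\rangle},\qquad\eta\in[\eta_{n-1},\eta^*).
\end{equation}
\item On the last segment, the suboptimality $\cE(\eta)=\langle\bc,\x^\eta-\x^*\rangle$ satisfies
\begin{equation}\label{eq:slope}
  \frac{\cE(\eta)}{\eta^*-\eta}
  =\frac12\left\langle\bc,\frac{\x^*-\x^{\eta_{n-1}}}{\|\x^*-\x^{\eta_{n-1}}\|}\right\rangle^2
  \leq\frac{\|\bc\|^2}{2},\qquad\eta\in[\eta_{n-1},\eta^*).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}
In \cite{GN}, the range in \eqref{eq:ratio} includes $\eta=\eta^*$. The quotient is then $0/0$, and the identity holds trivially once the denominator is cleared.
\end{Remark}

Denote by $L$ the constant value of $\cE(\eta)/(\eta^*-\eta)$ in \eqref{eq:slope}. It can be computed without knowing the breakpoint $\eta_{n-1}$.

\begin{Corollary}\label{co:slope}
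We have
\[
  L=\frac12\max_{\x\in\cM(\cP,\bc^*)\setminus\{\x^*\}}\frac{\langle\bc,\x-\x^*\rangle^2}{\|\x-\x^*\|^2}.
\]
\end{Corollary}

\section{Application to Optimal Transport}\label{se:OT}

Consider quadratically regularized optimal transport \cite{BSR18} between two uniform measures on $N$ points, with cost matrix $C$. In the normalization of \cite[Section~3]{GN}, this is \eqref{QLP} with $\bc=C/N$, the Frobenius inner product, and the polytope $\cP=\Pi_N$ of doubly stochastic $N\times N$ matrices. By Birkhoff's theorem, the vertices of $\Pi_N$ are the permutation matrices.

\begin{Example}\label{ex:grid}
Let $N\geq2$, let both marginals be uniform on $\{1/N,2/N,\dots,1\}$, and take the squared distance as cost, so that $\bc_{ij}=|i-j|^2/N^3$. Then $\eta^*=2N^3$ and
\begin{equation}\label{eq:LN}
  L=\frac{1}{3N^6}\left(N-\frac{1}{\sqrt3}\cdot\frac{1-r^N}{1+r^N}\right),\qquad\text{where }r=\sqrt3-2.
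\end{equation}
\end{Example}

The value of $\eta^*$ and the bound $L\leq(N-1)/N^6$ are from \cite[Example~3.2]{GN}, where numerical evidence indicates that the bound has the right order in $N$. Formula \eqref{eq:LN} confirms this and shows that the ratio of the bound to $L$ tends to~$3$.

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Lemma~\ref{le:cover}]
By \eqref{eq:vertices}, only finitely many sets $\cF$ are of the form $\cM(\cP,\ba)$. For each of them, let
\[
  G_\cF=\big\{(\eta,\x)\in[0,\infty)\times\cF:\ \cF\subset\cM(\cP,\x+\eta\bc/2)\big\}.
\]
By \eqref{eq:FOC}, these sets lie in the graph of $\eta\mapsto\x^\eta$, and they cover it (given $\eta$, take $\cF=\cM(\cP,\bc^\eta)$). The inclusion defining $G_\cF$ says that $\langle\x+\eta\bc/2,\z-\y\rangle\geq0$ for all $\y\in\cF$ and $\z\in\cP$. These inequalities are linear in $(\eta,\x)$, so $G_\cF$ is closed and convex. A nonempty convex subset of the graph is the graph of an affine function on an interval $I$, and here $I$ is closed because $G_\cF$ is closed and $\cF$ is compact. For $s,t\in I$, both $\x^s$ and $\x^t$ lie in $\cF\subset\cM(\cP,\bc^s)$, which gives \eqref{eq:orth}.

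One of the intervals is unbounded. As $\cP$ is bounded, the curve has a constant value $\y$ there. Comparing its objective value with that of $\x^*$ gives $0\leq\eta\langle\bc,\y-\x^*\rangle\leq\|\x^*\|^2-\|\y\|^2$ for all large~$\eta$. Hence $\y\in\cM$ and $\|\y\|\leq\|\x^*\|$; that is, $\y=\x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\x^\eta=\x^*+(\eta^*-\eta)\bu$ on $[\eta_{n-1},\eta^*]$, where $\bu\neq0$ by the minimality of $\eta^*$. The intervals in Lemma~\ref{le:cover} being closed and finite in number, one of them contains both $\eta^*$ and some $s\in[\eta_{n-1},\eta^*)$. Applying \eqref{eq:orth} to this pair, in both orders, shows that $\bu$ is orthogonal to $\bc^*$ and to $\bc^s=\bc^*+(\eta^*-s)(\bu-\bc/2)$. Therefore
\begin{equation}\label{eq:key}
  \langle\bc^*,\bu\rangle=0\qquad\text{and}\qquad\langle\bc,\bu\rangle=2\|\bu\|^2>0.
\end{equation}
Part (b) follows from the second identity and the Cauchy--Schwarz inequality:
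\[
  \frac{\cE(\eta)}{\eta^*-\eta}=\langle\bc,\bu\rangle=\frac{\langle\bc,\bu\rangle^2}{2\|\bu\|^2}\leq\frac{\|\bc\|^2}{2}.
\]

For (a), note that $\x^*\in\cM(\cP,\bc^*)$ by \eqref{eq:FOC}. Thus every $\x\in\cP\setminus\cM$ satisfies
\[
  \eta^*-2\,\frac{\langle\x^*,\x^*-\x\rangle}{\langle\bc,\x-\x^*\rangle}
  =2\,\frac{\langle\bc^*,\x-\x^*\rangle}{\langle\bc,\x-\x^*\rangle}\geq0,
\]
with equality exactly when $\x\in\cM(\cP,\bc^*)$. By \eqref{eq:key}, the points $\x^\eta$ with $\eta\in[\eta_{n-1},\eta^*)$ lie in $\cM(\cP,\bc^*)\setminus\cM$, which gives \eqref{eq:ratio}. In particular, $\cM(\cP,\bc^*)$ is not contained in the convex set $\cM$, so by \eqref{eq:vertices} it contains a vertex $\bv\notin\cM$. This proves \eqref{eq:threshold} and identifies the maximizers. Finally, if $\eta<\eta^*$, then $\langle\x^*+\eta\bc/2,\bv-\x^*\rangle=\frac12(\eta-\eta^*)\langle\bc,\bv-\x^*\rangle<0$, and hence $\x^\eta\neq\x^*$ by \eqref{eq:FOC}.
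\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:slope}]
Keep $\bu$ and $s$ from the preceding proof, so that $L=2\|\bu\|^2$, and let $\x\in\cM(\cP,\bc^*)$. Using \eqref{eq:FOC}, then $\langle\bc^s,\bu\rangle=0$, and then $\langle\bc^*,\x-\x^*\rangle=0$, we get
\[
  0\leq\langle\bc^s,\x-\x^s\rangle=\langle\bc^s,\x-\x^*\rangle=(\eta^*-s)\langle\bu-\bc/2,\x-\x^*\rangle.
\]
Hence $0\leq\langle\bc,\x-\x^*\rangle\leq2\|\bu\|\,\|\x-\x^*\|$. By \eqref{eq:key}, the upper bound is attained at $\x=\x^s$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:grid}]
We first find $\eta^*$ and reduce to tridiagonal matrices, as in \cite{GN}. Here $\cM=\{\id\}$, whereas $\x^0$ has all entries equal to $1/N$. If the permutation matrix $P$ moves $k>0$ indices, then $\langle\id,\id-P\rangle=k$ and $\langle\bc,P-\id\rangle\geq k/N^3$, with equality for a transposition of neighbors. So \eqref{eq:threshold} gives $\eta^*=2N^3$. The entries of $\bc^*=\id+N^3\bc$ equal $1$ for $|i-j|\leq1$ and exceed $1$ otherwise. Thus $\cM(\Pi_N,\bc^*)$ consists of the tridiagonal matrices in $\Pi_N$.

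For such a matrix $\pi$, comparing the total mass of the first $i$ rows with that of the first $i$ columns shows that $\pi_{i,i+1}=\pi_{i+1,i}=:a_i$. Every sufficiently small nonnegative vector $a=(a_1,\dots,a_{N-1})$ occurs in this way. With the convention $a_0=a_N=0$, we have $\pi_{ii}=1-a_{i-1}-a_i$ and
\[
  \langle\bc,\pi-\id\rangle=\frac{2}{N^3}\one^\top a,\qquad
  \|\pi-\id\|^2=2\sum_{i=1}^{N-1}a_i^2+\sum_{i=1}^N(a_{i-1}+a_i)^2=a^\top Ta,
\]
where $T$ is the positive definite tridiagonal matrix with $4$ on the diagonal and $1$ next to it. Set
\[
  b_i=\frac16\left(1-\frac{r^i+r^{N-i}}{1+r^N}\right),\qquad 0\leq i\leq N.
\]
Since $r^2+4r+1=0$ and $b_0=b_N=0$, the vector $b=(b_1,\dots,b_{N-1})$ solves $Tb=\one$. Its entries are positive because $|r|<1/3$. By the Cauchy--Schwarz inequality, $(\one^\top a)^2=(b^\top Ta)^2\leq(\one^\top b)(a^\top Ta)$, with equality when $a$ is a small positive multiple of $b$. Corollary~\ref{co:slope} now yields $L=2N^{-6}\,\one^\top b$. Summing the geometric series,
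\[
  \one^\top b=\sum_{i=0}^{N-1}b_i=\frac16\left(N-\frac{1+r}{1-r}\cdot\frac{1-r^N}{1+r^N}\right),
\]
and \eqref{eq:LN} follows from $(1+r)/(1-r)=1/\sqrt3$.
\end{proof}

\begin{thebibliography}{10}
\small

\bibitem{BSR18}
M.~Blondel, V.~Seguy, and A.~Rolet.
\newblock Smooth and sparse optimal transport.
\newblock {\em Proceedings of Machine Learning Research}, 84:880--889, 2018.

\bibitem{F26}
M.~P. Friedlander.
\newblock Smoothed analysis of stability radii over 0/1 polytopes.
\newblock {\em Preprint arXiv:2611.01584}, 2026.

\bibitem{FKPS}
M.~P. Friedlander, S.~Kubal, Y.~Plan, and M.~S. Scott.
\newblock Average-case thresholds for exact regularization of linear programs.
\newblock {\em Preprint arXiv:2510.13083}, 2025.

\bibitem{FT07}
M.~P. Friedlander and P.~Tseng.
\newblock Exact regularization of convex programs.
\newblock {\em SIAM J. Optim.}, 18(4):1326--1350, 2007.

\bibitem{GN}
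A.~Gonz\'alez-Sanz and M.~Nutz.
\newblock Quantitative convergence of quadratically regularized linear programs.
\newblock {\em Preprint arXiv:2408.04088}, 2024. Numbering refers to the version of April 2025.

\bibitem{GNR}
A.~Gonz\'alez-Sanz, M.~Nutz, and A.~Riveros~Valdevenito.
\newblock Monotonicity in quadratically regularized linear programs.
\newblock {\em Preprint arXiv:2408.07871}, 2024. Numbering refers to the version of April 2025.

\bibitem{GMP}
S.~Gupta, H.~Mortagy, and S.~Pokutta.
\newblock A unifying perspective on descent directions for constrained minimization and switching criteria.
\newblock {\em Preprint arXiv:2006.08426}, revised version; first posted 2020.

\bibitem{H77}
A.~Haraux.
\newblock How to differentiate the projection on a convex set in {H}ilbert space. {S}ome applications to variational inequalities.
\newblock {\em J. Math. Soc. Japan}, 29(4):615--631, 1977.

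\bibitem{M84}
O.~L. Mangasarian.
\newblock Normal solutions of linear programs.
\newblock {\em Math. Programming Stud.}, 22:206--216, 1984.

\bibitem{MM79}
O.~L. Mangasarian and R.~R. Meyer.
\newblock Nonlinear perturbation of linear programs.
\newblock {\em SIAM J. Control Optim.}, 17(6):745--752, 1979.

\bibitem{R81}
S.~M. Robinson.
\newblock Some continuity properties of polyhedral multifunctions.
\newblock {\em Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{W18}
J.~Weed.
\newblock An explicit analysis of the entropic penalty in linear programming.
\newblock {\em Proceedings of Machine Learning Research}, 75:1841--1855, 2018.

\end{thebibliography}
\end{document}
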